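# Minimax Swap Regret in Unknown Games with Correlated Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a player who repeatedly takes part in a game whose reward function is unknown but has bounded norm in a reproducing kernel Hilbert space. After each round she sees a noisy reward and the actions of her opponents. In this model, very smooth payoffs allow external regret of order $\sqrt T$, up to logarithms, in every dimension. We determine what they allow for *swap regret*, the benchmark behind correlated equilibrium.

With $d$-dimensional actions, the minimax swap regret for the squared exponential kernel is $T^{(d+2)/(d+4)+o(1)}$, provided that both sides act in at least two dimensions. For the Matérn kernel and $d\ge4$ it is $T^{(d+\bar\nu)/(d+2\bar\nu)+o(1)}$ with $\bar\nu=\min\{\nu,2\}$, for every smoothness $\nu$ and any number of opponents. Smoothness thus helps up to second order and no further. Our main lower bound holds even if the game is known and the opponent is oblivious. The matching upper bound for Matérn kernels comes from a new algorithm, Chain-Swap, whose guarantee involves neither the information gain nor the opponents' action space.

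## 1 Introduction

Drivers in a road network, sellers in a market and bidders in an auction all adjust their decisions without a model of their own payoffs. What they can often assume is that similar outcomes pay similar amounts. Sessa, Bogunovic, Kamgarpour and Krause [20] expressed this assumption through a kernel. Their algorithm GP-MW uses noisy rewards and the observed actions of the opponents, and for very smooth kernels it nearly matches the regret of a player who knows the game.

That guarantee concerns *external* regret, which compares the player with one fixed action. A player with small external regret may still regret a simple rule, such as "whenever I chose $a$, I should have chosen $a'$", and a strategic opponent can exploit this [11]. *Swap regret* compares her with all such rules. When it is small for every player, the empirical play is an approximate correlated equilibrium.

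We ask how much correlated payoffs can reduce swap regret, and how much is lost by not knowing the game. Table 1 gives the answer. Once the payoffs have two derivatives, neither further smoothness nor knowledge of the game improves the exponent. Below two derivatives, swap regret has the same exponent as external regret.

| | Squared exponential | Matérn, $\nu\ge2$ | Matérn, $\nu\le2$ |
|---|---|---|---|
| External regret bound of GP-MW [20, 23] | $\frac12$ | $\frac12+\frac{d+m}{2\nu+d+m}$ | $\frac12+\frac{d+m}{2\nu+d+m}$ |
| External regret, lower bound [19] | $\frac12$ | $\frac{d+\nu}{d+2\nu}$ | $\frac{d+\nu}{d+2\nu}$ |
| **Minimax swap regret [this paper]** | $\frac{d+2}{d+4}$ | $\frac{d+2}{d+4}$ | $\frac{d+\nu}{d+2\nu}$ |

*Table 1: Exponents of the horizon $T$. The player acts in dimension $d\ge4$ and her opponents jointly act in dimension $m\ge2$. Corollary 1 also treats smaller dimensions.*

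**Related Work.** With $K$ actions and full information, the optimal swap regret for long horizons is of order $\sqrt{TK\log K}$ [5, 13]. Dagan et al. [8] and Peng and Rubinstein [17] treat large $K$. Their lower bounds traverse a tree of actions and randomly skip parts of it, and we build on this idea. Daskalakis et al. [10] extend those bounds to linear rewards in a dimension that grows with $T$. Kontogiannis et al. [16] obtain slightly sublinear swap regret in combinatorial bandits.

The closest work in fixed dimension is that of Fishelson et al. [12]. With full information, they obtain swap regret $\tilde O(T^{(d+2)/(d+4)})$ for smooth rewards by randomized rounding to a grid. To our knowledge, no matching lower bound was known for highly smooth rewards. Embedding a finite game through disjoint bumps does not give one, because a very smooth narrow bump has negligible height. Wide peaks cause a different problem: the player can cancel past regret by replaying an action when the peak is far away. This is the main obstacle in lower bounds for calibration [18], where it does allow the natural grid exponent to be beaten [9].

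For external regret, Iwazaki [14] and Zhang et al. [24] attain the exponent $(d+\nu)/(d+2\nu)$ in adversarial Matérn bandits. Our algorithm combines the fixed point of Blum and Mansour [5], experts indexed by lists of mistakes [4], hierarchical aggregation [7], and optimistic importance weighting [3].

**Contributions.** Our main result is a lower bound of $T^{(d+2)/(d+4)-o(1)}$ on swap regret for every Matérn kernel and for the squared exponential kernel (Theorem 2). It shows that the exponent of [12] is optimal even for analytic payoffs.

We complement it with an algorithm for unknown games (Theorem 1). For any kernel whose functions are $\alpha$-smooth in the player's own action, with $\alpha\le2$, its swap regret is $\tilde O(T^{(d+\alpha)/(d+2\alpha)}+T^{3/4})$. This bound does not depend on the number of players, whereas the Matérn bound of GP-MW becomes vacuous as players are added. Together, the two results give the minimax exponents in Table 1.

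## 2 Problem Formulation

We take the viewpoint of one player, with action set $\mathcal A=[0,1]^d$. The joint action of her opponents lies in a set $\mathcal B$, and her reward function is $r:\mathcal A\times\mathcal B\to\mathbb R$. In round $t$ she chooses $a_t$ and the opponents choose $b_t$. They may use the whole past, but not her current random draw. With $r_t=r(\cdot,b_t)$, her swap regret is

$$S(T)=\sup_{\phi:\mathcal A\to\mathcal A}\ \sum_{t=1}^T\big[r_t(\phi(a_t))-r_t(a_t)\big].$$

Restricting $\phi$ to constant maps gives external regret. If every player has $S(T)\le\varepsilon T$, the uniform distribution over the played profiles is an $\varepsilon$-correlated equilibrium.

**Feedback model.** After round $t$ the player observes $b_t$ and $\tilde r_t=r_t(a_t)+\epsilon_t$. Given the past and $(a_t,b_t)$, the noise is centered and $\sigma$-sub-Gaussian.

**Regularity assumption on rewards.** The player knows a kernel $k$ on $\mathcal A\times\mathcal B$ with $k(x,x)\le1$, and $\|r\|_k\le1$ in its reproducing kernel Hilbert space (RKHS). In particular $|r|\le1$.

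For $\alpha\in(0,2]$, we call $k$ *$\alpha$-smooth* if there is a constant $C_0$ with the following property. For every $f$ with $\|f\|_k\le1$ and every $(a',b)$, some affine function $P$ satisfies

$$|f(a,b)-P(a)|\le C_0|a-a'|^\alpha\qquad\text{for all }a\in\mathcal A.\tag{1}$$

Nothing is assumed about the dependence on $b$.

Our examples are the squared exponential (SE) kernel $\exp(-|x-x'|^2/2l^2)$ and the Matérn kernel of smoothness $\nu$, with $\mathcal B=[0,1]^m$. The Matérn RKHS in $D$ variables is the Sobolev space of order $\nu+D/2$, with an equivalent norm [15]. For both kernels, a slice $f(\cdot,b)$ lies in the unit ball of the same kernel in $d$ variables [2]. By Sobolev embedding, the Matérn kernel is therefore $\alpha$-smooth for every $\alpha\le2$ with $\alpha<\nu$, and the SE kernel is $2$-smooth. The constant $C_0$ does not depend on $m$.

Asymptotic statements refer to $T\to\infty$ with the other parameters fixed. The notation $\tilde O$ hides powers of $\log(T/\delta)$.

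## 3 The Chain-Swap Algorithm

Chain-Swap keeps a finite family of candidate descriptions of the game and runs a full-information swap regret learner for each. A hierarchy of bandit learners then decides which candidate to follow. Fine-scale features of the game are costly to estimate but have short descriptions, and the opposite holds for coarse features. The hierarchy treats each scale separately, so that the two costs are never both large.

**Scales.** Let

$$n=\left\lceil\frac{\log_2T}{\max\{4\alpha,\ d+2\alpha\}}\right\rceil,\qquad\Delta=2^{-n\alpha},$$

and assume that $T$ is large enough for $\Delta\le1/2$. The player uses the grid $G\subset\mathcal A$ of mesh $2^{-n}$, which has $K=(2^n+1)^d$ points. Let $\Pi_j$ be multilinear interpolation in $a$ from the grid of mesh $2^{-j}$, and let $\Pi_{-1}=0$. Interpolation averages nearby values and preserves affine functions, so (1) gives

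$$\|f-\Pi_jf\|_\infty\le C_0d^{\alpha/2}\,2^{-j\alpha}\|f\|_k.\tag{2}$$

Hence $(\Pi_j-\Pi_{j-1})f(a,b)=\langle f,\psi_j(a,b)\rangle_k$ for known elements $\psi_j(a,b)$ of norm at most $R_j=C2^{-j\alpha}$, where $C\ge1$ is a constant. On $G$, the components $j=0,\dots,n$ sum to $f$.

**Candidates.** A *script* of scale $j$ is a list of at most $R_j^2/\Delta^2$ triples $(s,a',e)\in[T]\times G\times\{\pm1\}$. Let $\Theta_j$ be the set of these scripts. Once $b_t$ is revealed, a script predicts component $j$ of $r_t(a)$ by

$$\frac{\Delta}{R_j^2}\sum_{(s,a',e):\ s\le t}e\,\langle\psi_j(a',b_s),\psi_j(a,b_t)\rangle_k,$$

clipped to $[-R_j,R_j]$.

A *node of level $j$* is a tuple $v=(\theta_{j+1},\dots,\theta_n)$ with $\theta_i\in\Theta_i$. Its children are the tuples $(\theta_j,v)$. The root $\emptyset$ has level $n$, and the nodes of level $-1$ are called *models*. We write $g_t^v$ for the sum of the predictions of the scripts in $v$.

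**Estimators.** Partition $G$ into $2^{jd}$ cells, using products of half-open dyadic intervals of length $2^{-j}$, with the last interval closed. Let $V_j$ be the space of functions on $G$ that are multilinear on each cell. Given the mixed strategy $p_t$, let $P_{t,j}(a,a')$ be the kernel of the orthogonal projection onto $V_j$ in $L^2(p_t)$. Set

$$\lambda_{t,j}(a)=P_{t,j}(a,a),\qquad\omega_{t,j}(a)=\sum_{a'}p_t(a')|P_{t,j}(a,a')|,\qquad\beta_{t,j}=\Delta\big(2^{-jd}\lambda_{t,j}+\omega_{t,j}\big).$$

With $\Lambda=2n+1$, let $B_{t,j}=2\Lambda\sum_{i=0}^{j}\beta_{t,i}$ and $B_{t,-1}=0$. The learning rates are $\eta=\sqrt{K\log K/T}$ and $\eta_j=\Delta2^{-jd}/(C_1\Lambda^4)$, where $C_1$ is a sufficiently large constant.

> **Algorithm 1: Chain-Swap**
>
> Give each model $\theta$ a stochastic matrix $Q_1^\theta$ on $G$ with uniform rows. Give every other node $v$ the uniform distribution $w_1(\cdot\mid v)$ on its children. For $t=1,\dots,T$:
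>
> 1. From the models up to the root, set $Q_t^v=\sum_{v'}w_t(v'\mid v)\,Q_t^{v'}$.
> 2. Solve $p_t=(1-\Delta)\,p_tQ_t^{\emptyset}+\Delta\,\mathrm{unif}(G)$. Set $\pi_t^v=p_tQ_t^v$ for every node.
> 3. Play $a_t\sim p_t$. Observe $b_t$ and $\tilde r_t$.
> 4. For every model, update each row by $Q_{t+1}^\theta(a,a')\propto Q_t^\theta(a,a')\exp\big(\eta\,p_t(a)\,g_t^\theta(a')\big)$.
> 5. For every node $v$ of level $j\ge0$, form the optimistic estimate
> $$\hat r_t^v(a)=g_t^v(a)+P_{t,j}(a,a_t)\big(\tilde r_t-g_t^v(a_t)\big)+B_{t,j-1}(a)+\Lambda\beta_{t,j}(a).$$
> 6. For each child $v'$ of such a node, let $X_t(v')=\langle\pi_t^{v'},\hat r_t^v\rangle$ and update
> $$w_{t+1}(v'\mid v)\propto w_t(v'\mid v)\big(1+\eta_jX_t(v')+\eta_j^2X_t(v')^2\big).$$

All proofs are in the supplementary material.

**Theorem 1.** *Let $k$ be $\alpha$-smooth, let $\mathcal B$ be arbitrary, and let $\|r\|_k\le1$. Against any opponents, with probability at least $1-\delta$, Chain-Swap satisfies*

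$$S(T)=\tilde O\Big(T^{\frac{d+\alpha}{d+2\alpha}}+T^{3/4}\Big).$$

*The hidden constant depends only on $d,\alpha,C_0$ and $\sigma$.*

The proof follows the path from the root to a model that predicts the game accurately. At level $j$ of this path the finer components are already accounted for, so the estimation problem has dimension about $2^{jd}$. The logarithm of the number of children is about $2^{-2j\alpha}/\Delta^2$. The product of the two is largest at the finest or the coarsest scale, which gives the two terms. The first term dominates when $d\ge2\alpha$.

### The case of small information gain

Chain-Swap enumerates exponentially many scripts. A simpler method suffices when the maximum information gain

$$\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_s,x_t)]_{s,t}\big)$$

is small. One feeds the upper confidence bounds of GP-MW to the Blum–Mansour algorithm on a grid. This is a direct combination of [5, 12, 20], which we record in order to cover small $d$.

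**Proposition 1.** *For every $\alpha$-smooth kernel, an algorithm running in time polynomial in $T$ achieves $S(T)=\tilde O\big(T^{(d+\alpha)/(d+2\alpha)}+\gamma_T\sqrt T\big)$ with probability at least $1-\delta$. If the game is known, the second term can be dropped.*

## 4 The Lower Bound

Neither upper bound has an exponent below $(d+2)/(d+4)$, however smooth the game is. Our main theorem shows that this is unavoidable.

**Theorem 2.** *Let $k$ be a Matérn kernel with any $\nu>0$ and $d,m\ge1$, or the SE kernel with $d,m\ge2$. For every $\varepsilon>0$ and all sufficiently large $T$, there are a game with $\|r\|_k\le1$ and a random sequence $b_1,\dots,b_T$, drawn before play begins, such that every player has*

$$\mathbb E\,S(T)\ \ge\ T^{\frac{d+2}{d+4}-\varepsilon}.$$

*This holds even if the player knows $r$ and the law of the sequence.*

The opponent uses only $O(\log T)$ distinct actions. The swap used in the proof does not depend on the player's draws, so the bound also holds when regret is evaluated on her mixed strategies.

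In the construction, the opponent walks through the leaves of a binary tree. The leaves are about $h^{-d}$ points at spacing $h$, and each is visited for about $h^{-4}$ rounds. For every level of the tree, the mean reward has a quadratic peak located at the current ancestor on that level. A peak at scale $s$ is lower than a leaf peak by about $hs$.

A player who follows the leaves must guess a fresh sign at each leaf, which costs about $h^2$ per round. A player who stays at a coarser node regrets not having chosen one of its children whenever the opponent leaves early. With $T\approx h^{-d-4}$, a loss of $h^2$ per round gives the stated exponent.

The difficulty is that a swap moving an action by $s$ can lose about $sD$ in a round whose peak is at distance $D\gg s$. A few such rounds would erase the regret. We therefore add *tilted* peaks, which turn distant rounds into a gain for the swap. One family of tilted peaks serves a whole block of $\mu$ levels. Each block then weakens the bound by a factor polynomial in $\mu$ while it multiplies the number of leaves by $2^\mu$. The effect on the exponent vanishes as $\mu$ grows.

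Let $S^*(T)$ be the minimax expected swap regret over unknown games with $\|r\|_k\le1$ and all opponents, under Gaussian noise of fixed positive variance.

**Corollary 1.** *Let $\bar\nu=\min\{\nu,2\}$ for the Matérn kernel and $\bar\nu=2$ for the SE kernel. Then*

$$S^*(T)=T^{\frac{d+\bar\nu}{d+2\bar\nu}+o(1)}$$

*in each of the following cases:*

1. *the Matérn kernel with $d\ge2\bar\nu$ and any $m\ge1$, which covers every $\nu$ when $d\ge4$;*
2. *the Matérn kernel with any $d,m\ge1$ and $\nu\ge5(d+m)(d+m+1)$;*
3. *the SE kernel with $d,m\ge2$.*

For the SE kernel, guaranteeing average swap regret $\varepsilon$ therefore takes $\varepsilon^{-2-d/2+o(1)}$ rounds. For external regret, $\varepsilon^{-2+o(1)}$ rounds suffice.

## 5 Conclusions

We have determined the minimax exponent of swap regret in unknown SE and Matérn games, apart from some low-dimensional cases. The exponent is governed by the player's own dimension, is unaffected by the number of opponents, and stops improving at smoothness two.

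The remaining cases are Matérn kernels of intermediate smoothness with $d\le3$, and the SE kernel with $d=1$ or $m=1$. We also do not know whether Theorem 1 can be attained in polynomial time. Our lower bound concerns guarantees against arbitrary opponents and uses non-concave rewards, so it leaves room for faster rates in self-play and in concave games.

---

# Supplementary Material

## A Proof of Theorem 1

We write $\mathbb E_t$ for expectation given the past and $b_t$. Under this conditioning, $a_t$ has law $p_t$. The choice of $n$ ensures

$$\Delta^{-4}=O(T),\qquad K\Delta^{-2}=O(T),\qquad T\Delta=O\big(T^{\frac{d+\alpha}{d+2\alpha}}+T^{3/4}\big).\tag{3}$$

It therefore suffices to prove $S(T)=\tilde O(T\Delta)$. We begin with three standard facts.

**Lemma 1.**

1. *Restricting the swaps in $S(T)$ to maps $\phi:G\to G$ lowers it by at most $O(T\Delta)$.*
2. *Let $f_t:G\to[-1,1]$ be determined by the past and $b_t$. With probability at least $1-\delta/2$, for all $\phi:G\to G$,*
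$$\sum_t[f_t(\phi(a_t))-f_t(a_t)]\le\sum_t\langle p_t,f_t\circ\phi-f_t\rangle+\tilde O(\sqrt{TK}).$$
3. *Let $Q_t$ follow Step 4 with functions $g_t$ bounded by a constant. For all $\phi:G\to G$,*
$$\sum_t\langle p_t,g_t\circ\phi\rangle\le\sum_t\langle p_tQ_t,g_t\rangle+O(\sqrt{TK\log K}).$$

*Proof.* By (2), $r_t(a)\le\Pi_nr_t(a)+O(\Delta)$, and $\Pi_nr_t(a)$ averages grid values with weights independent of $t$. This gives part 1. Part 2 is Azuma's inequality with a union bound over $K^K$ maps. For part 3, row $a$ runs Hedge on the gains $p_t(a)g_t$ and has regret at most $\log K/\eta+O(\eta\sum_tp_t(a)^2)$. Sum over $a$. ∎

The update in Step 6 follows the idea of Catoni's estimator [6], and its analysis needs only second moments.

**Lemma 2.** *Let $N$ experts have gains with $\mathbb E_tX_t(e)=m_t(e)$ and $\mathbb E_tX_t(e)^2\le u_t(e)$, where $u_t$ is determined by the past and $b_t$. Let $\varphi(x)=1+x+x^2$, let $\eta'>0$, and let $w_t(e)\propto\prod_{s<t}\varphi(\eta'X_s(e))$. With probability at least $1-\delta'$, for all $e$,*

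$$\sum_t\big[m_t(e)-\eta'u_t(e)\big]\le\sum_t\langle w_t,m_t+\eta'u_t\rangle+\frac2{\eta'}\log\frac{2N}{\delta'}.$$

*Proof.* Since $\varphi>0$ and $1+x\le\exp(x)$, both

$$\frac1N\sum_e\prod_{s\le t}\varphi(\eta'X_s(e))\exp\big(-\eta'\langle w_s,m_s+\eta'u_s\rangle\big)$$

and

$$\frac1N\sum_e\prod_{s\le t}\varphi(-\eta'X_s(e))\exp\big(\eta'[m_s(e)-\eta'u_s(e)]\big)$$

are nonnegative supermartingales starting at $1$. With probability at least $1-\delta'$, both are at most $2/\delta'$ at time $T$. Keep only the term $e$ in each, multiply the two, and use $\varphi(x)\varphi(-x)=1+x^2+x^4\ge1$. ∎

**Lemma 3.** *The function $\lambda_{t,j}$ is nondecreasing in $j$, and*

$$\sum_{a'}p_t(a')P_{t,j}(a,a')^2=\lambda_{t,j}(a)\le\frac{8^d2^{jd}}\Delta,\qquad1\le\omega_{t,j}\le\sqrt{\lambda_{t,j}},\qquad\langle p_t,\beta_{t,j}\rangle\le2^{d+1}\Delta.$$

*Proof.* The identity is the reproducing property. We also have $\lambda_{t,j}(a)=\max_{0\ne f\in V_j}f(a)^2/\langle p_t,f^2\rangle$, which is monotone because the spaces $V_j$ are nested.

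On equispaced points, the largest square of an affine function is at most $4$ times its mean square. Applying this in each coordinate gives the factor $4^d$ for multilinear functions on a cell. Each cell has uniform mass at least $2^{-d}2^{-jd}$, and $p_t\ge\Delta\,\mathrm{unif}(G)$. This proves the upper bound on $\lambda_{t,j}$.

The bounds on $\omega_{t,j}$ follow from $1\in V_j$ and Cauchy–Schwarz. Next, $\langle p_t,\lambda_{t,j}\rangle=\dim V_j\le2^d2^{jd}$. Finally, $P_{t,j}$ vanishes across cells and has rank at most $2^d$ on each cell $E$. Cauchy–Schwarz gives

$$\sum_{a,a'\in E}p_t(a)p_t(a')|P_{t,j}(a,a')|\le2^{d/2}p_t(E),$$

so $\langle p_t,\omega_{t,j}\rangle\le2^{d/2}$. ∎

**An accurate model exists.** Fix the realized sequence $b_1,\dots,b_T$ and a scale $j$. Start with $\hat f=0$ and process the rounds in order. While some $a\in G$ and sign $e$ satisfy $e\langle r-\hat f,\psi_j(a,b_t)\rangle_k>\Delta$, record $(t,a,e)$ and add $e\Delta R_j^{-2}\psi_j(a,b_t)$ to $\hat f$.

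Each update reduces $\|r-\hat f\|_k^2$ by at least $\Delta^2/R_j^2$. The record is therefore a script $\theta_j^*\in\Theta_j$. It predicts component $j$ within $\Delta$ on all of $G$ in every round, and clipping preserves this. Let $v_j=(\theta^*_{j+1},\dots,\theta^*_n)$, so that $v_n$ is the root and $v_{-1}$ is a model.

**Concentration.** The path $(v_j)$ is random, so we apply Lemma 2 at every node. All predictions $g_t^v$ are bounded by $\sum_jR_j=O(1)$. By Lemma 3, $\beta_{t,i}\le(8^d+1)\sqrt{\lambda_{t,j}}$ for $i\le j$. Hence, for large enough $C_1$, every node $v$ of level $j$ satisfies

$$\mathbb E_t\,\hat r_t^v(a)^2\le C_1\Lambda^4\lambda_{t,j}(a).$$

By Jensen's inequality we may take $u_t(v')=C_1\Lambda^4\langle\pi_t^{v'},\lambda_{t,j}\rangle$, and then $\eta_ju_t(v')\le\langle\pi_t^{v'},\beta_{t,j}\rangle$.

At level $j$ we use $\delta'=\delta/\big(2(n+1)\prod_{i>j}|\Theta_i|\big)$. Then all applications hold together with probability at least $1-\delta/2$. Since $\log|\Theta_i|\le R_i^2\Delta^{-2}\log(2KT+1)$, the last term in Lemma 2 is

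$$E_j=\tilde O\big(2^{j(d-2\alpha)}\Delta^{-3}\big)=\tilde O\big(\Delta^{-3}+K\Delta^{-1}\big)=\tilde O(T\Delta).$$

**Telescoping.** On $G$ we have $r_t-g_t^{v_j}=\Pi_jr_t+\zeta$, with $\Pi_jr_t\in V_j$ and $\|\zeta\|_\infty\le n\Delta$. The first two terms of $\hat r_t^{v_j}$ thus have conditional mean $r_t-\zeta$ plus the projection of $\zeta$. This differs from $r_t$ by at most $n\Delta(1+\omega_{t,j})\le2n\beta_{t,j}$. As $\Lambda=2n+1$, every child $v'$ of $v_j$ satisfies

$$m_t(v')-\eta_ju_t(v')\ge\langle\pi_t^{v'},r_t+B_{t,j-1}\rangle,\qquad m_t(v')+\eta_ju_t(v')\le\langle\pi_t^{v'},r_t+B_{t,j}\rangle.$$

The average of $\pi_t^{v'}$ under $w_t(\cdot\mid v_j)$ is $\pi_t^{v_j}$. So Lemma 2 gives

$$\sum_t\langle\pi_t^{v_{j-1}},r_t+B_{t,j-1}\rangle\le\sum_t\langle\pi_t^{v_j},r_t+B_{t,j}\rangle+E_j.$$

Sum over $j=0,\dots,n$. Step 2 gives $\pi_t^\emptyset\le2p_t$ and $\|\pi_t^\emptyset-p_t\|_1\le2\Delta$. Together with Lemma 3, this yields

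$$\sum_t\langle\pi_t^{v_{-1}},r_t\rangle\le\sum_t\langle p_t,r_t\rangle+\tilde O(T\Delta).\tag{4}$$

The model $v_{-1}$ predicts $r_t$ within $(n+1)\Delta$. Part 3 of Lemma 1 and (4) therefore show that, for every $\phi:G\to G$,

$$\sum_t\langle p_t,r_t\circ\phi-r_t\rangle=\tilde O(T\Delta+\sqrt{TK}).$$

Parts 1 and 2 of Lemma 1 and (3) complete the proof. ∎

## B Proof of Proposition 1

Take $n=\lceil\log_2T/(d+2\alpha)\rceil$, so that $K=O(T)$. Let $\mu_{t-1}$ and $\sigma_{t-1}$ be the Gaussian process posterior mean and standard deviation, and let $c_t=1+\sqrt{2(\gamma_{t-1}+\log(2/\delta))}$. We use two known facts, in the form stated in [20]:

- With probability at least $1-\delta/2$, $|r-\mu_{t-1}|\le c_t\sigma_{t-1}$ everywhere and for all $t$ [1].
- $\sum_t\sigma_{t-1}(a_t,b_t)=O(\sqrt{T\gamma_T})$ [21].

Let $U_t$ be $(\mu_{t-1}+c_t\sigma_{t-1})(\cdot,b_t)$, clipped to $[-1,1]$. Update one matrix $Q_t$ by Step 4 with $g_t=U_t$, and play from a stationary distribution $p_t=p_tQ_t$. On the confidence event,

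$$r_t(\phi(a_t))-r_t(a_t)\le U_t(\phi(a_t))-U_t(a_t)+2c_t\sigma_{t-1}(a_t,b_t).$$

Lemma 1 gives $S(T)=\tilde O(T\Delta+\sqrt{TK}+\gamma_T\sqrt T)$, which is the claim. For a known game, take $U_t=r_t$. ∎

## C Proof of Theorem 2

We define an auxiliary game with quadratic losses, construct a profitable swap for each of its actions, and then embed it in the RKHS. Notation introduced in this section is local to it.

### C.1 The tree game

For an integer $\kappa$, set

$$\mu=d\kappa,\qquad M=2^\mu,\qquad L=64\sqrt d\,2^\kappa,\qquad R=2000\mu.$$

Take $\kappa$ large enough that $L\ge2R$. For an integer $J\ge2$, set

$$H=\mu J,\quad s_j=L^{-j},\quad\rho=(LR)^{-J}L^{-6},\quad\delta_j=\rho R^js_j,\quad q=\frac1{4HM^2},\quad\beta=\frac{q\rho^2}{96L^4}.$$

For $0\le j\le J$,

$$\rho s_j\le\delta_j\le L^{-6}s_j^2.\tag{5}$$

A *node* is a binary string of length at most $H$, and a *leaf* has length $H$. Leaves are ordered lexicographically. We write $w\in u$ if $u$ is a prefix of the leaf $w$, so each node is an interval of leaves. A leaf consists of $J$ *digits* $\xi_1(w),\dots,\xi_J(w)$ of $\mu$ bits each. Its prefix of $h$ bits is $w|_h$, and its prefix of $j$ digits is $w^{[j]}$.

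Fix a bijection $g$ from digits to $\{0,\dots,2^\kappa-1\}^d$ with $g(0)=0$. Place a leaf at

$$x(w)=\sum_{j=1}^Js_j\,g(\xi_j(w)).$$

To place a shorter string, pad it with zeros. The range of $g$ has diameter at most $L/64$. Summing the geometric tail shows that, for padded strings,

$$\begin{aligned}|x(u)-x(u')|&\le s_j/32&&\text{if the first }j\text{ digits agree},\\|x(u)-x(u')|&\ge31s_j/32&&\text{if they first differ in digit }j.\end{aligned}\tag{6}$$

An action is a pair $(z,y)$ of a *type* $z$ and a position $y\in\mathbb R^d$. Each type has a level and a peak $F_z(w)$.

- There is one *plain* type of each level $0\le h<H$, and there are two plain types of level $H$. Their peaks are $F_z(w)=x(w|_h)$.
- For each $1\le j<J$ and each digit $\xi$, there is a *tilted* type $(j,\xi)$ of level $j\mu$. Its peak is $F_z(w)=x(w^{[j]})+\frac14s_je$. Here $e$ is the unit vector from $g(\xi_j(w))$ toward $g(\xi)$, and $e=0$ if $\xi_j(w)=\xi$.

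The two types of level $H$ have signs $\mathrm{sgn}(z)=\pm1$, and all other types have sign $0$. At leaf $w$, an action of level $h$ has loss

$$\ell_w(z,y)=|y-F_z(w)|^2+c_h,\qquad c_h=\sum_{h'=h}^{H-1}\delta_{\lfloor h'/\mu\rfloor}.$$

Since $\delta_{j+1}\le\delta_j/2$, the *fees* $c_h$ satisfy $c_{j\mu}\le2\mu\delta_j\le1$. All peaks have norm at most $1$.

### C.2 Two kinds of swaps

Fix an action $(z,y)$ of level $h$, and let $j=\lfloor h/\mu\rfloor$. The peak $F_z(w)$ depends only on $w|_h$. By (6), the peaks of distinct nodes of length $h$ are at least $s_{j+1}/2$ apart. We use the following terms.

- The *home* $u$ is the first node of length $h$ whose peak is nearest to $y$. The *offset* is $o=|y-F_z(u)|$.
- The action is *near* if $o\le s_j$.
- The *anchor* is $v=u^{[i]}$, where $i$ is the largest index in $\{1,\dots,j-1\}$ with $o\le s_{i+1}$, or $i=0$ if there is none. For a near action, $i=\max\{j-1,0\}$.
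- A leaf $w$ is *foreign* if $w\notin u$ or the action is not near.

Write $A=|y-F_z(w)|$. Then

$$A\ge s_{j+1}/4\quad\text{if }w\notin u,\qquad A\ge s_{i+2}/4\quad\text{if }w\text{ is foreign}.\tag{7}$$

The first bound holds because $|F_z(u)-F_z(w)|\le o+A\le2A$. It implies the second for near actions. For other actions we have $A\ge o>s_{i+2}$. This follows from the maximality of $i$ if $i<j-1$, and from $o>s_j$ otherwise.

For a finitely supported nonnegative measure $\mathcal D$ on actions, define its *gain*

$$\Gamma_w(\mathcal D)=\sum_{(z',y')}\mathcal D(z',y')\,\big[\ell_w(z,y)-\ell_w(z',y')\big].$$

We identify an action with the unit mass on it. Let $I_0$ be the plain action of level $0$ at position $0$. For $1\le n\le i$, let $I_n$ have tilted type $(n,\xi_n(u))$ and position $x(u^{[n]})$. The first kind of swap moves toward the root:

$$\mathcal E=\sum_{n=0}^i(11/L)^{i-n}I_n.$$

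Its total mass is at most $2$.

**Lemma 4.**

1. *For every leaf, $\Gamma_w(\mathcal E)\ge-4\mu\delta_i\ge-s_{i+2}^2/512$.*
2. *If $w\notin v$, then $A\ge\frac78s_i$ and $\Gamma_w(\mathcal E)\ge s_iA/24$.*
3. *If $w$ is foreign, then $\Gamma_w(\mathcal E)\ge s_{i+2}A/8\ge s_{i+2}^2/32$.*

*Proof.* The total fee paid by $\mathcal E$ is at most

$$\sum_{n=0}^i(11/L)^{i-n}\,2\mu\delta_n=2\mu\delta_i\sum_{n=0}^i(11/R)^{i-n}\le4\mu\delta_i\le s_{i+2}^2/512,$$

where the last step uses (5). Let $A_n$ be the distance from the position of $I_n$ to its peak at $w$, and let

$$Z=\sum_{n=0}^i(11/L)^{i-n}(A^2-A_n^2).$$

Then $\Gamma_w(\mathcal E)\ge Z-4\mu\delta_i$.

Suppose that $w\in v$. All $A_n$ vanish, so $Z\ge A^2$. This gives part 1 for such leaves. If $w$ is also foreign, (7) gives $\Gamma_w(\mathcal E)\ge A^2/2$, and part 3 follows.

Now suppose that $w$ first differs from $v$ in digit $k\le i$. Put $D=|x(u^{[k]})-x(w^{[k]})|\ge s_k$. For $1\le n\le i$ we have $o\le s_{n+1}$ and $s_j\le s_{n+1}$. Thus (6) gives

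$$\Big|\big(y-F_z(w)\big)-\big(x(u^{[n]})-x(w^{[n]})\big)\Big|\le o+2\Big(\frac{s_n}{32}+\frac{s_j}4\Big)\le\frac{s_n}8.\tag{8}$$

In particular $|A-D|\le s_k/8$, so $\frac78s_i\le A\le\frac98D$. We bound the terms of $Z$ in three ranges.

- For $n<k$, we have $A_n=0$, so the term is nonnegative.
- For $n=k$, the tilt points toward the position of $I_k$, so $A_k=D-s_k/4$. Hence $A^2-A_k^2\ge\frac{s_k}8(2D-\frac38s_k)\ge s_kD/5$.
- For $n>k$, (8) gives $A_n\le A+\frac38s_n$. Hence $A_n^2-A^2\le\frac38s_n(\frac94D+\frac38s_n)\le s_nD$.

Since $(11/L)^{i-n}s_n=11^{i-n}s_i$, we obtain

$$Z\ge11^{i-k}s_iD\Big(\frac15-\frac1{10}\Big)\ge\frac{s_iA}{12}.$$

The fee is at most $s_iA/24$. This proves part 2, and with it parts 1 and 3 for $w\notin v$. ∎

The second kind of swap is defined for near actions with $h<H$. Let $u_0,u_1$ be the children of $u$. For $e\in\{0,1\}$, let $C_e$ be the plain action of level $h+1$ at position $x(u_e)$, with sign $+1$ if $h+1=H$. Set

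$$\mathcal R_e=C_e+\frac{192}L\,\mathcal E.$$

Its total mass is at most $2$.

**Lemma 5.** *The gain $\Gamma_w(\mathcal R_e)$ is at least*

$$\delta_j/2\ \text{ if }w\in u_e,\qquad-2s_j^2\ \text{ if }w\in u,\qquad-L^4\,\Gamma_w(\mathcal E)\ \text{ if }w\notin u,\qquad0\ \text{ if }w\notin v.$$

*Proof.* We have $\delta_i\le(L/R)\delta_j$. By Lemma 4, the second summand of $\mathcal R_e$ loses at most $768\mu\delta_j/R\le\delta_j/2$ at any leaf.

If $w\in u_e$, the action $C_e$ sits at its peak and pays a fee that is smaller by $\delta_j$. If $w\in u$, it is within $s_j/32$ of its peak. With (5), these observations give the first two bounds.

For any leaf, $|F_z(w)-x(w|_{h+1})|\le s_j/2$ and $|y-x(u_e)|\le3s_j/2$. So $C_e$ is within $A+2s_j$ of its peak, and

$$\Gamma_w(C_e)\ge-4s_j(A+s_j).$$

If $w\notin u$, then (7) makes this at least $-20Ls_jA$, while Lemma 4 gives $\Gamma_w(\mathcal E)\ge s_jA/(8L^2)$. The third bound follows because $160L^3\le L^4$.

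If $w\notin v$, then $i=j-1$ and $A\ge s_j$. Hence $\Gamma_w(\mathcal R_e)\ge-8s_jA+\frac{192}L\cdot\frac{s_{j-1}A}{24}=0$. ∎

### C.3 The random schedule

Give every node two coins, $\mathrm{skip}$ and $\mathrm{stop}$, each equal to $1$ with probability $q$. Give every leaf a uniform sign $\chi_w\in\{\pm1\}$. All of these are independent.

The *zone* of a node of length $h+1$ is its prefix of $\max\{\lfloor h/\mu\rfloor-1,0\}$ digits. For a near action, the zone of $u_0$ and of $u_1$ is thus its anchor $v$. A leaf $w$ is *dead* if either of the following holds:

- some prefix of $w$ has $\mathrm{skip}=1$;
- some node that ends before $w$, and whose zone contains $w$, has $\mathrm{stop}=1$.

Otherwise $w$ is *alive*. At most $H+1+HM^2\le2HM^2$ coins can kill a given leaf, so it is alive with probability at least $1/2$.

Let $\mathcal F_w$ be generated by all signs, the skip coins of nodes starting at or before $w$, and the stop coins of nodes ending before $w$. It determines which leaves up to $w$ are alive. The other coins are independent of $\mathcal F_w$, and we call them *hidden*.

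Define the signed loss

$$\ell'_w(z,y)=\ell_w(z,y)+\beta\,\mathbf 1\{\mathrm{sgn}(z)=-\chi_w\},$$

and let $\Gamma'_w$ be the corresponding gain.

**Lemma 6.** *Every action $(z,y)$ has a measure $\mathcal D$ of mass at most $8$, determined by the coins and signs, such that at every alive leaf*

$$\mathbb E\big[\Gamma'_w(\mathcal D)\mid\mathcal F_w\big]\ge\beta\Big(\mathbf 1\{\mathrm{sgn}(z)\ne\chi_w\}-\frac18\Big).$$

*Proof.* Let $\lambda=64\beta/s_{i+2}^2$, which is at most $1$. By Lemma 4, $\Gamma_w(\lambda\mathcal E)$ is at least $2\beta$ at foreign leaves and at least $-\beta/8$ at all leaves. The same bounds hold for $\Gamma'_w$, since $\mathcal E$ uses only types of sign $0$.

*Actions that are not near.* Take $\mathcal D=\lambda\mathcal E$. Every leaf is foreign, so the claim holds.

*Near actions of level $H$.* Add to $\lambda\mathcal E$ a unit mass on the action of level $H$ with sign $\chi_u$ and position $y$. This mass gains $\beta\mathbf 1\{\mathrm{sgn}(z)\ne\chi_w\}$ at $w=u$ and loses at most $\beta$ elsewhere. The claim follows.

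*Near actions of level $h<H$.* Let $\lambda_0=1/(2L^4)$ and $\lambda_1=\lambda_0\delta_j/(8s_j^2)\le\lambda_0/8$. Take

$$\mathcal D=\lambda\mathcal E+\mathcal D_0,\qquad\mathcal D_0=\mathrm{skip}(u)\,\mathcal E+\lambda_0\,\mathrm{stop}(u_0)\,\mathcal R_0+\lambda_1\,\mathrm{stop}(u_1)\,\mathcal R_1.$$

By (5), $q\lambda_1\delta_j/2\ge q\rho^2/(32L^4)=3\beta$. Let $Y=\mathbb E[\Gamma_w(\mathcal D_0)\mid\mathcal F_w]$ for an alive leaf $w$. We apply Lemmas 4 and 5 in four cases.

1. If $w$ precedes $u$, all three coins are hidden. Thus $Y\ge q\big(1-(\lambda_0+\lambda_1)L^4\big)\Gamma_w(\mathcal E)\ge0$.
2. If $w\in u_0$, then $\mathrm{skip}(u)=0$ and both stop coins are hidden. Thus $Y\ge q\lambda_0\delta_j/2-2q\lambda_1s_j^2=q\lambda_0\delta_j/4\ge3\beta$.
3. If $w\in u_1$, then $\mathrm{skip}(u)=\mathrm{stop}(u_0)=0$ and $\mathrm{stop}(u_1)$ is hidden. Thus $Y\ge q\lambda_1\delta_j/2\ge3\beta$.
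4. If $w$ follows $u$, the skip term has nonnegative gain. If $w\in v$, both stop coins are $0$. If $w\notin v$, both $\mathcal R_e$ have nonnegative gain. Thus $Y\ge0$.

Adding $\lambda\mathcal E$ gives $\mathbb E[\Gamma_w(\mathcal D)\mid\mathcal F_w]\ge2\beta$ in every case. Passing to $\Gamma'_w$ costs at most $(\lambda_0+\lambda_1)\beta\le\beta$. ∎

### C.4 Embedding in the RKHS

Each leaf receives a phase of $T_0=\lfloor1/(4\beta^2)\rfloor$ rounds. For fixed $\kappa$, choose the largest $J$ with $2^HT_0\le T$. Since $\beta=\Theta((LR)^{-2J}/J)$, we have $2^HT_0=\Theta(T)$ and $J=O(\log T)$. Moreover,

$$\lim_{T\to\infty}\frac{\log(1/\beta)}{\log T}=\frac{2\log(LR)}{\mu\log2+4\log(LR)}.$$

The right side tends to $2/(d+4)$ as $\kappa\to\infty$. We may assume $\varepsilon<1/2$, and we fix $\kappa$ so that

$$\beta\ge T^{-\frac2{d+4}-\frac\varepsilon4}\quad\text{for all large }T.\tag{9}$$

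There are $N=O(\log T)$ types. Add copies of the type of level $0$ until $N$ is a $d$-th power. Assign the types to the points $o_z$ of a regular product grid in $[1/4,3/4]^d$. Let $\tau=T^{-\varepsilon/4}$. For large $T$, the *patches* $U_z=\{a:|a-o_z|\le\sqrt\tau\}$ are disjoint subsets of $\mathcal A$. We identify $a=o_z+\tau y\in U_z$ with $(z,y)$. The swaps of Lemma 6 stay within the patches, because each target position equals $y$ or has norm at most $1$.

We will construct functions $\Lambda_z\ge0$ such that

$$\sum_z\Lambda_z\ge T^{-o(1)}\ \text{ on }\mathcal A,\qquad\big|\Lambda_z-\mathbf 1\{z=z'\}\big|\le T^{-3}\ \text{ on }U_{z'}.\tag{10}$$

The mean reward in an alive phase will be

$$f_w(a)=-\tau^2\sum_z\Lambda_z(a)\,\ell'_w\Big(z,\frac{a-o_z}\tau\Big).$$

Outside the patches, $|a-o_z-\tau F_z(w)|\ge\sqrt\tau/2$ for all $z$. Hence, for large $T$,

$$f_w=-\tau^2\ell'_w+O(NT^{-3})\ \text{ on the patches},\qquad f_w\le-3\tau^2\ \text{ elsewhere}.\tag{11}$$

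**The opponent.** Let $\Lambda_\pm$ belong to the two signed types. We can write

$$f_w=f_w^0+\tfrac12\tau^2\beta\chi_w(\Lambda_+-\Lambda_-),$$

where $f_w^0$ does not depend on the signs. It is a linear combination of the functions $\Lambda_zP$ with $P\in\{1,a_1,\dots,a_d,|a|^2\}$. The absolute values of its coefficients sum to at most some $W=O(N)$, uniformly in $w$.

The opponent has one pure action for each of the following reward functions:

- the *ordinary* functions $0$ and $\pm2W\Lambda_zP$;
- the two *signal* functions $\pm\tau^2(\Lambda_+-\Lambda_-)$.

In an alive phase $w$, it draws independently in each round. With probability $1/2$ it uses a fixed mixture of ordinary functions with mean $2f_w^0$. Otherwise it picks the signal $\pm$ with probability $(1\pm\beta\chi_w)/2$. The mean is $f_w$. In dead phases and after the last phase, it plays the function $0$.

Call these $O(\log T)$ functions $\psi_1,\psi_2,\dots$, and assign them to distinct points $b^1,b^2,\dots$ of a regular product grid of size $O(\log T)$ in $[1/4,3/4]^m$. Set

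$$\bar r(a,b)=\sum_i\vartheta_i(b)\,\psi_i(a),\qquad\text{where }\vartheta_i(b^{i'})=\mathbf 1\{i=i'\}.$$

This game does not depend on the coins or signs. We now choose $\Lambda_z$ and $\vartheta_i$ so that (10) holds and some $r'$ satisfies

$$\|r'\|_k\le T^{o(1)},\qquad\|r'-\bar r\|_\infty\le T^{-3}.\tag{12}$$

**Matérn kernels.** Take both families to be tensor products of smooth partitions of unity on the line, each function being $1$ within a quarter of the grid spacing of its grid point. Then (10) holds. The derivatives of $\bar r$ of any fixed order are bounded by a power of $\log T$ on a fixed neighborhood of the cube. Multiplying by a fixed smooth cutoff gives an extension of $\bar r$ with Sobolev norm $T^{o(1)}$. This proves (12).

**The SE kernel.** Since $d,m\ge2$, both grids have $O(\sqrt{\log T})$ points per side. Let $\vartheta_i$ and $\zeta_z$ be the tensor Lagrange polynomials of the two grids. Their degrees are $O(\sqrt{\log T})$, and the sums of their absolute coefficients are at most $\exp(O(\sqrt{\log T}\log\log T))=T^{o(1)}$. Thus $|\zeta_z-\mathbf 1\{z=z'\}|\le T^{-\varepsilon/16}$ on $U_{z'}$ for large $T$.

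Fix an even integer $p\ge64/\varepsilon$. Let $Q$ be the Taylor polynomial of $t^{-p/2}$ at $1$ of degree $p-1$, and set

$$\Psi(t)=t^p\big(Q(t)^2+(1-t)^p\big),\qquad\Lambda_z=\Psi(\zeta_z).$$

Then $\Psi(t)=O(t^p)$ near $0$ and $\Psi(t)=1+O((1-t)^p)$ near $1$. Also $\Psi(t)\ge ct^p$ on $\mathbb R$ for some $c>0$. Since $\sum_z\zeta_z=1$, at every point some $\zeta_z$ is at least $1/N$. These facts give (10). The function $\bar r$ is a polynomial of degree $O(\sqrt{\log T})$ whose absolute coefficients sum to $T^{o(1)}$.

In one variable, the functions $e^{-x^2/2l^2}x^n/(l^n\sqrt{n!})$ form an orthonormal basis of the RKHS [22]. With $n_1=\lceil\log T\rceil$, replace the monomial $x^n$ by

$$x^ne^{-x^2/2l^2}\sum_{i=0}^{n_1}\frac{x^{2i}}{(2l^2)^i\,i!}.$$

The error on $[0,1]$ is at most $(2l^2)^{-n_1-1}/(n_1+1)!$, which decays faster than every power of $T$. For $n=O(\sqrt{\log T})$, the squared norm is

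$$l^{2n}\sum_{i=0}^{n_1}\frac{(2i+n)!}{4^i(i!)^2}\le(n_1+1)\,l^{2n}(2n_1+n)^n=T^{o(1)}.$$

The SE kernel is a product over coordinates. Making this replacement in every coordinate of every monomial of $\bar r$ therefore proves (12).

### C.5 The regret

Given the coins and signs, define a randomized swap as follows. An action in a patch moves according to $\mathcal D/8$ and stays where it is with the remaining probability. An action outside the patches moves to $I_0$ and is assigned sign $0$. A randomized swap is a mixture of deterministic ones, so its total gain is at most the swap regret.

Consider a round $t$ of phase $w$. The action $a_t$ depends only on earlier opponent actions and on independent randomness. Given $\mathcal F_w$, it is therefore independent of the hidden coins. Given all coins and signs, $b_t$ is independent of $a_t$. By Lemma 6 and (11), if $w$ is alive, the expected gain of the swap in the game $\bar r$, given $\mathcal F_w$ and $a_t$, is at least

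$$\frac{\tau^2\beta}8\Big(\mathbf 1\{\mathrm{sgn}(a_t)\ne\chi_w\}-\frac18\Big)-O(NT^{-3}).$$

In all other rounds the gain is zero.

Now condition on all coins and on all signs except $\chi_w$. Each round of phase $w$ contributes at most $\frac\beta2\log\frac{1+\beta}{1-\beta}\le2\beta^2$ to the Kullback–Leibler divergence between the two values of $\chi_w$. The total is at most $1/2$. By Pinsker's inequality, $\mathrm{sgn}(a_t)\ne\chi_w$ with probability at least $1/4$.

Each leaf is alive with probability at least $1/2$. Each of the $\Theta(T)$ rounds in the phases therefore contributes at least $\tau^2\beta/128-O(NT^{-3})$ in expectation. For the game $r=r'/\max\{1,\|r'\|_k\}$, (9) and (12) give

$$\mathbb E\,S(T)\ge T^{-o(1)}\Big(\Omega(T\tau^2\beta)-O(NT^{-2})\Big)\ge T^{\frac{d+2}{d+4}-\frac{3\varepsilon}4-o(1)}.$$

This proves the theorem. ∎

## D Proof of Corollary 1

**Lower bounds.** If $\bar\nu=2$, apply Theorem 2. If $\nu<2$, let the opponents always play the same $b_0$. Every function in the unit ball of the Matérn RKHS on $\mathcal A$ equals $r(\cdot,b_0)$ for some $r$ with $\|r\|_k\le1$ [2]. Under Gaussian noise of fixed variance, the minimax expected bandit regret over this ball is $\Omega(T^{(d+\nu)/(d+2\nu)})$ [19]. Swap regret is at least as large.

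**Upper bounds.** Take $\delta=1/T$ and use $S(T)\le2T$ to pass to expectations.

In case 1, apply Theorem 1 with $\alpha$ arbitrarily close to $\bar\nu$. The condition $d\ge2\bar\nu$ is equivalent to $(d+\bar\nu)/(d+2\bar\nu)\ge3/4$.

In cases 2 and 3, apply Proposition 1 with $\alpha=2$, and let $D=d+m$. By [21], $\gamma_T=O((\log T)^{D+1})$ for the SE kernel and $\gamma_T=\tilde O(T^{D(D+1)/(2\nu+D(D+1))})$ for the Matérn kernel. In both cases $\gamma_T\sqrt T=\tilde O(T^{1/2+1/11})$, and $\frac12+\frac1{11}<\frac35\le\frac{d+2}{d+4}$. ∎
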